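# The Price of Time Reversibility in Stochastic Point Location

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hierarchical stochastic searching on the line (HSSL) locates a point from directional responses that are correct with probability $p=1-q$. It is a time reversible walk, and its convergence guarantee requires $p>0.618$. We ask what reversibility itself costs. We consider all finite-state mechanisms that sample a fixed number $k$ of state-determined points per step and must identify one of $N$ cells. Convergence means that the law of the state nears equilibrium from every start. As $N\to\infty$, every reversible scheme that converges in $O(\log N)$ steps fails for $p$ close to $1/2$. When the state graph has the HSSL's diameter, the optimal threshold is exactly $(p/q)^k=2$. Even when $p$ is known, reversibility multiplies Shannon's number of queries by at least $4$ in the limit $N\to\infty$ followed by $p\to1/2$, and a tree walk attains the factor $7.03$. Finally, a reversible mechanism that is accurate at $p_0=1/2+\delta_0\le3/4$ needs order $(\log N)/(\delta_0\delta)$ steps at $p=1/2+\delta\ge p_0$. This order is attained when $N$ is large and $\delta_0\ge1/N$. Irreversible mechanisms avoid all three penalties.**

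***Index Terms*—Channel capacity, controlled random walk, learning automata, stochastic point location, time reversibility.**

## I. Introduction

In stochastic point location (SPL), a learning mechanism (LM) seeks a point $\lambda^*\in[0,1)$. It may ask on which side of a chosen point $\lambda^*$ lies, and each response is independently correct with probability $p>1/2$. Oommen's walk on a discretized line [1] works for every such $p$, but takes time linear in the resolution. The HSSL of Yazidi, Granmo, Oommen and Goodwin [2] walks on a binary tree and is far faster. Its guarantee, however, requires $p$ to exceed the golden ratio conjugate.

In [2], time reversibility is the tool of the analysis, and the threshold is regarded as the price of jumping to distant points. We show that a threshold is instead the price of being both fast and reversible. Put $\theta=\ln(p/q)$. For LMs that make $k$ queries per step, and with convergence measured on the whole state, we prove the following.

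1) *The threshold:* A reversible LM that resolves $N$ cells has a state graph of diameter at least $(2-o(1))\ln N/(k\theta)$. With the HSSL's diameter and its three queries per step, the best possible threshold is $1/(1+2^{-1/3})\approx0.5575$ (Theorems 1 and 4).

2) *The loss of capacity:* For large $N$ and small $\theta$, unrestricted search needs about $8\ln N/\theta^2$ queries. A reversible LM needs at least about $32\ln N/\theta^2$, however many states it has, and $56.3\ln N/\theta^2$ suffice when $p$ is known (Theorems 2 and 4).

3) *Slow forgetting:* A reversible LM that is accurate in a very noisy environment converges slowly even in a nearly perfect one. We determine this tradeoff up to a constant factor (Theorems 3 and 4).

## II. Prior Art and Related Bounds

1) *SPL schemes:* Successors of [2] include a symmetrical hierarchy [3] and a Thompson sampling scheme [4], both of which handle deceptive environments.

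2) *Noisy binary search:* Backtracking on a tree with paths attached to its leaves is due to Feige *et al.* [5]. Vakili *et al.* [6] place sequential tests at the nodes to handle unknown noise. The optimal query count is $(1+o(1))\ln N/C(p)$, where
$$C(p)=\ln2+p\ln p+q\ln q=\theta^2/8+O(\theta^4).$$
This goes back to Burnashev and Zigangirov [7]; see also Gretta and Price [8]. We know of no stronger query lower bound for reversible LMs.

3) *Memory and detailed balance:* Hellman and Cover [9] bounded stationary likelihood ratios in terms of the number of states. Lemma 1 is a reversible counterpart in terms of distance. Hopfield [10] showed that breaking detailed balance can improve discrimination, and Landauer [11] identified the cost of erasure. Shiraishi *et al.* [12] bounded the speed of a Markov process by its entropy production, and we use their argument in (3). Chen and Limmer [13] recently related entropy production to the lag of reversible networks. These works do not bound the query cost of search.

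Our main new tool is Lemma 2. It finds a change of target after which the LM must travel far, with little relative entropy available to drive it.

## III. Time Reversible Learning Mechanisms

### A. Definitions

Divide $[0,1)$ into $N=2^D$ equal cells. A query at $x\in[0,1]$ has the correct response R if $\lambda^*\ge x$, and L otherwise. Throughout, $1/2<p<1$ and $\delta=p-1/2$, and $q_0,\theta_0,\delta_0$ refer to a second value $p_0$. We take $\lambda^*$ to be the midpoint of a cell $\lambda\in\{1,\dots,N\}$. This only strengthens the lower bounds, and our constructions work for every $\lambda^*$.

*Definition 1:* An *LM of order $k$* has finitely many states. Each state specifies $k$ sample points (repetitions allowed), a possibly randomized table that maps the responses to the next state, and a reported cell.

Let $P_\lambda$ be the transition matrix. Its support depends on neither $\lambda$ nor $p$. We assume that it is irreducible, with stationary law $\pi_\lambda$. With TV denoting total variation distance, put
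$$\mathrm{err}(p)=\frac1N\sum_\lambda\pi_\lambda(\text{report}\ne\lambda),\qquad \mathrm{dist}(p,T)=\max_{\lambda,s}\mathrm{TV}\big(P_\lambda^T(s,\cdot),\pi_\lambda\big).$$

*Definition 2:* A *scheme* is a sequence of LMs of fixed order with $N\to\infty$. At a given $p$, it is *accurate* if $\mathrm{err}(p)\to0$, and it *settles in time* $T=T_N$ if $\mathrm{dist}(p,T)\to0$.

*Definition 3:* An LM is *reversible at $p$* if $\pi_\lambda(s)P_\lambda(s,t)=\pi_\lambda(t)P_\lambda(t,s)$ for all $\lambda,s,t$.

The state graph of a reversible LM is undirected, and we denote its diameter by $d$. If $\mathrm{dist}(p,T)<1/2$, any two states have a common $T$-step successor, so $d\le2T$. An LM whose graph is a tree, as in [1] and [2], is reversible at every $p$ [14].

We write $\nu F$ for the mean of $F$ under $\nu$, KL for relative entropy, and $I$ for mutual information.

### B. Consequences of Reversibility

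Fix a state $o$, and define the *profile* of a state $s$ by
$$g_s(\lambda)=\ln\frac{\pi_\lambda(s)}{\pi_\lambda(o)}.$$
For a block $U$ of consecutive cells, let $\|g\|_U$ be the sum of $|g(\lambda+1)-g(\lambda)|$ over $\lambda,\lambda+1\in U$. We omit $U$ when it contains all the cells.

*Lemma 1:* If the LM is reversible at $p$ and $s,t$ are adjacent, then $\|g_t-g_s\|\le2k\theta$. Hence $\|g_s\|\le V:=2k\theta d$ for every $s$.

*Proof:* By reversibility, $g_t(\lambda)-g_s(\lambda)=\ln P_\lambda(s,t)-\ln P_\lambda(t,s)$. When $\lambda^*$ crosses one sample point of $s$, the probability of each response vector is multiplied by $e^{\pm\theta}$. Thus $\ln P_\lambda(s,t)$ changes by at most $\theta$. The two states have $2k$ sample points in all, and $g_o=0$. ■

We measure the highest peak of a profile inside $U$ by
$$B_U(s)=\max_{\lambda\in U}\big[2g_s(\lambda)-g_s(\min U)-g_s(\max U)\big].$$
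Then $B_U(s)\le\|g_s\|_U$ and $|B_U(t)-B_U(s)|\le\|g_t-g_s\|_U$. For disjoint blocks $U,U'$, the function $F=B_{U'}-B_U$ therefore satisfies
$$|F(t)-F(s)|\le2k\theta\quad\text{for adjacent }s,t.\tag{1}$$

*Lemma 2:* Let a scheme be reversible and accurate at $p$, with $d=O(\ln N)$. There are disjoint blocks $U,U'$ and a cell $\mu\in U'$ such that $\nu=|U|^{-1}\sum_{\lambda\in U}\pi_\lambda$ and $F=B_{U'}-B_U$ satisfy
$$\pi_\mu F-\nu F\ \ge\ 4\,\mathrm{KL}(\nu\|\pi_\mu)+(4-o(1))\ln N.\tag{2}$$

*Proof:* We first find a scale at which typical profiles are nearly flat around the block of the target.

a) *Choice of scale:* Let $b$ be a power of two with $b\to\infty$ and $b\ln b=o(\ln N)$. For $0\le i\le b$, split the cells into $b^i$ equal blocks. Let $\lambda$ be uniform, let $X\sim\pi_\lambda$, and let $W_i$ be the level-$i$ block containing $\lambda$.

The nonnegative differences $\|g_X\|_{W_{i-1}}-\|g_X\|_{W_i}$ sum to at most $V$. So for some $i$ the difference has mean at most $V/b$. By Markov's inequality, there is a block $W$ of level $i-1$ such that, given $\lambda\in W$, this mean is at most $3V/b$ and the error probability is at most $3\,\mathrm{err}(p)$.

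Let $U_1,\dots,U_b$ be the level-$i$ blocks of $W$, from left to right. Let $\lambda_j$ be uniform in $U_j$, let $X_j\sim\pi_{\lambda_j}$, and let $\nu_j$ be the law of $X_j$. Define
$$\begin{aligned}
r_j&=E\big[\|g_{X_j}\|_W-\|g_{X_j}\|_{U_j}\big],&\iota_j&=I(\lambda_j;X_j),\\
h_j^-&=E\big[g_{X_j}(\lambda_j)-g_{X_j}(\min U_j)\big],&h_j^+&=E\big[g_{X_j}(\lambda_j)-g_{X_j}(\max U_j)\big].
\end{aligned}$$
The average of the $r_j$ is $o(\ln N)$. Since $|U_j|\ge N/b^b$, Fano's inequality shows that the average of the $\iota_j$ is $(1-o(1))\ln N$. Let $h$ be the average of $h_j=h_j^-+h_j^+$.

b) *The distance to be traveled:* For $j\ne j'$, we have $\nu_jB_{U_j}\ge h_j$ and $\nu_jB_{U_{j'}}\le r_j$. Hence $F=B_{U_{j'}}-B_{U_j}$ satisfies
$$G_{j,j'}:=\nu_{j'}F-\nu_jF\ \ge\ h_j+h_{j'}-r_j-r_{j'}.$$

c) *The available relative entropy:* Let $Z_{j,j'}$ be the average of $\mathrm{KL}(\nu_j\|\pi_\mu)$ over $\mu\in U_{j'}$. We have
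$$\begin{aligned}
\mathrm{KL}(\nu_j\|\pi_\mu)&=E\,\mathrm{KL}(\pi_{\lambda_j}\|\pi_\mu)-\iota_j\\
&=E\Big[g_{X_j}(\lambda_j)-g_{X_j}(\mu)+\ln\frac{\pi_{\lambda_j}(o)}{\pi_\mu(o)}\Big]-\iota_j.
\end{aligned}$$
For $\mu\in U_{j\pm1}$, the mean of $g_{X_j}(\lambda_j)-g_{X_j}(\mu)$ is at most $h_j^\pm+r_j$. The terms containing $o$ cancel when the two directions are added, so
$$Z_{j,j+1}+Z_{j+1,j}\le h_j^++h_{j+1}^-+r_j+r_{j+1}-\iota_j-\iota_{j+1}.$$

d) *Averaging:* Average over the $2(b-1)$ ordered pairs with $|j-j'|=1$. The end effects are $O((V+\ln N)/b)=o(\ln N)$. Thus the average of $G$ is at least $2h-o(\ln N)$, and that of $Z$ is at most $h/2-(1-o(1))\ln N$. Some pair therefore has $G_{j,j'}-4Z_{j,j'}\ge(4-o(1))\ln N$. The left side is an average over $\mu\in U_{j'}$, so some $\mu$ satisfies (2). ■

## IV. Limits on Every Reversible Solution

### A. The Threshold

*Theorem 1:* A scheme of order $k$ that is reversible and accurate at $p$ has
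$$d\ge(2-o(1))\frac{\ln N}{k\theta}.$$
In particular, $d\le(2+o(1))\log_2N$ forces $(p/q)^k\ge2$.

*Proof:* It suffices to treat subsequences on which $d=O(\ln N)$. There, (1) and (2) give $2k\theta d\ge(4-o(1))\ln N$. ■

*Corollary 1:* Let a scheme be reversible at every $p$, and let it settle in time $O(\ln N)$ for at least one $p$. Then it fails to be accurate at every $p$ sufficiently close to $1/2$.

*Proof:* We have $d\le2T\le c\ln N$ for some $c$, so accuracy requires $\theta\ge2/(ck)$. ■

### B. The Loss of Capacity

*Theorem 2:* Suppose that, at a given $p$, a scheme of order $k$ is reversible, is accurate, and settles in time $T$. Then
$$\liminf_{N\to\infty}\frac{T}{\ln N}\ge\frac{32}{k^2\theta^2}.$$
Moreover, for small $\theta$ its number of queries $kT$ satisfies
$$\liminf_{N\to\infty}\frac{kT}{\ln N}\ge\frac{32-O_k(\sqrt\theta)}{\theta^2}=\frac{4-O_k(\sqrt\theta)}{C(p)}.$$

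*Proof:* Passing to a subsequence, assume $T=O(\ln N)$. Take $\nu,\mu,F$ from Lemma 2, and put $Z=\mathrm{KL}(\nu\|\pi_\mu)$. By (1) and (2), $0<Z\le V/4\le k\theta T$ for large $N$.

a) *A speed limit:* Run $P_\mu$ from $\nu$ in continuous time, with steps at the points of a unit-rate Poisson process. Let $\nu_\tau$ be the law at time $\tau$, and put $T'=T+T^{2/3}$. Theorem 1 gives $T\to\infty$, so with probability $1-o(1)$ there are at least $T$ steps by time $T'$. Since $F$ has oscillation $O(\ln N)$, we get $\nu_{T'}F=\pi_\mu F+o(\ln N)$.

Write $K=\nu_\tau(s)P_\mu(s,t)$ and $K'=\nu_\tau(t)P_\mu(t,s)$. All sums below are over ordered pairs with $P_\mu(s,t)>0$. Reversibility and the inequality $(x-y)\ln(x/y)\ge2(x-y)^2/(x+y)$ give
$$\sigma_\tau:=-\frac{d}{d\tau}\mathrm{KL}(\nu_\tau\|\pi_\mu)=\frac12\sum(K-K')\ln\frac K{K'}\ge\sum\frac{(K-K')^2}{K+K'}.$$
Put $\Lambda_\tau=\sum K\,(F(t)-F(s))^2$. By Cauchy–Schwarz,
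$$\frac{d}{d\tau}\nu_\tau F=\frac12\sum(K-K')(F(t)-F(s))\le\sqrt{\sigma_\tau\Lambda_\tau/2}.\tag{3}$$
Integrate over $[0,T']$, and use $\int\sigma_\tau\,d\tau\le Z$ and (2):
$$\Big(\frac Z2\int_0^{T'}\!\Lambda_\tau\,d\tau\Big)^{1/2}\ge4Z+(4-o(1))\ln N\ge8\sqrt{(1-o(1))Z\ln N}.$$
The unknown $Z$ cancels, leaving
$$\int_0^{T'}\Lambda_\tau\,d\tau\ge(128-o(1))\ln N.\tag{4}$$
By (1), $\Lambda_\tau\le4k^2\theta^2$. This proves the first claim.

b) *Smoothing:* For the second claim we must replace $k^2$ by $k$. Implied constants now depend only on $k$. Let $y_s\in\mathbb R^{N-1}$ be the vector of increments of $g_s$, and let $u(s,t)$ be that of $\lambda\mapsto\ln P_\lambda(s,t)$. Then
$$y_t-y_s=u(s,t)-u(t,s),\qquad\|u(s,t)\|_1\le k\theta.$$

Each expression maximized in $B_U(s)$ is a linear form in $y_s$, with coefficients $\pm1$ on the increments inside $U$ and $0$ elsewhere. In $B_U$ and $B_{U'}$, replace $\max_\lambda x_\lambda$ by $\sqrt\theta\,\ln\sum_\lambda e^{x_\lambda/\sqrt\theta}$. This changes $F$ by at most $\sqrt\theta\ln N$. Part a) therefore gives (4) for the new $F$, with $128-O(\sqrt\theta)$ in place of $128$.

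Now $F(s)=\Phi(y_s)$, where $\Phi$ has first partial derivatives bounded by $1$ and second partial derivatives bounded by $\theta^{-1/2}$. Put $\varphi(s,t)=\langle\nabla\Phi(y_s),u(s,t)\rangle$. Then $|\varphi|\le k\theta$, and the mean value theorem gives
$$F(t)-F(s)=\varphi(s,t)-\varphi(t,s)+O(\theta^{3/2}).\tag{5}$$

c) *The mean square of one step:* Fix $s$, and code R and L as $+1$ and $-1$. Let $\xi_i(\lambda)$ be the correct response at the $i$th sample point. Feed the table at $s$ with independent fair signs $\Omega_1,\dots,\Omega_k$. Let $P_*(s,t)$ be the resulting law of the next state $t$, and put $a_i(t)=E[\Omega_i\mid t]$. Then
$$\frac{P_\lambda(s,t)}{P_*(s,t)}=E\Big[\prod_i\big(1+(p-q)\xi_i(\lambda)\Omega_i\big)\,\Big|\,t\Big]=1+\frac\theta2\sum_i\xi_i(\lambda)a_i(t)+O(\theta^2).$$
At most $k$ entries of $u(s,t)$ are nonzero. It follows that $\varphi(s,t)=\theta\sum_ic_ia_i(t)+O(\theta^2)$, where the $c_i\in[-1,1]$ do not depend on $t$. By Jensen's inequality, the mean of $(\sum_ic_ia_i(t))^2$ under $P_*$ is at most $E(\sum_ic_i\Omega_i)^2\le k$. Hence
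$$\sum K\varphi(s,t)^2\le k\theta^2+O(\theta^3).$$
Also, $\sum K\varphi(t,s)^2=\sum K'\varphi(s,t)^2$, and $\sum|K-K'|\le\sqrt{2\sigma_\tau}$ by Cauchy–Schwarz. So (5) yields
$$\Lambda_\tau\le4k\theta^2+O\big(\theta^{5/2}+\theta^2\sqrt{\sigma_\tau}\big).$$
Finally, $\int_0^{T'}\sqrt{\sigma_\tau}\,d\tau\le\sqrt{T'Z}\le T'\sqrt{k\theta}$. The integral in (4) is therefore at most $4k\theta^2T'(1+O(\sqrt\theta))$, which proves the second claim. ■

*Remark 1:* The loss is not confined to very noisy environments. The experiments of [2] use $p=0.7$, $0.85$ and $0.95$. At these values and $k=1$, Theorem 2 exceeds Shannon's bound by factors greater than $3.6$, $2.8$ and $1.8$, respectively.

### C. The Rate of Forgetting

The next bound is not asymptotic.

*Theorem 3:* Let an LM of order $k$ be reversible at $p_0$. Let $p\ge p_0$ and $v=\min(1,\sqrt k\,\theta)$. Draw $\lambda$ uniformly, and draw $X_0$ from the stationary law for $(\lambda,p_0)$. Then run the LM in the environment $(\mu,p)$, where $\mu$ is independent of $(\lambda,X_0)$. For every $T$,
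$$I(\lambda;X_T)\ge I(\lambda;X_0)-2k\theta_0vT.\tag{6}$$
Consequently, if $N\ge2$, $\mathrm{err}(p_0)\le1/20$ and $\mathrm{dist}(p,T)\le1/20$, then
$$T\ge\frac{\ln N}{7k\theta_0v}.\tag{7}$$

*Proof:* Here $P_\lambda$ and $\pi_\lambda$ refer to $p_0$. Let $\bar\pi$ be the average of the $\pi_\lambda$, and put $G_\lambda=\ln(\pi_\lambda/\bar\pi)$. Then $I(\lambda;X_0)=EG_\lambda(X_0)$. Since $e^{G_\lambda(s)}/N$ is a probability distribution in $\lambda$, Gibbs' inequality gives $I(\lambda;X_T)\ge EG_\lambda(X_T)$.

The ratio $\bar\pi(t)/\bar\pi(s)$ is a weighted average of the ratios $\pi_\lambda(t)/\pi_\lambda(s)$. By Lemma 1, $f=G_\lambda/(2k\theta_0)$ therefore changes by at most $1$ along an edge. For (6), it suffices to fix $\lambda$ and $\mu$ and show that $E[f(X_0)-f(X_T)]\le vT$. The bound $T$ is immediate.

For the other bound we use an estimate of Carne–Varopoulos type [15]. For $a>0$, put $H(s,t)=P_\lambda(s,t)e^{a(f(s)-f(t))}$. By reversibility, every complex unit vector $w\in L^2(\pi_\lambda)$ satisfies
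$$|\langle Hw,w\rangle|\le\sum_{s,t}\pi_\lambda(s)P_\lambda(s,t)\cosh\big(a(f(s)-f(t))\big)|w(s)w(t)|\le\cosh a.$$
Berger's power inequality [16] states that the numerical radius $\rho(H)=\sup_{\|w\|=1}|\langle Hw,w\rangle|$ obeys $\rho(H^n)\le\rho(H)^n$ for all $n\ge1$. So under the stationary chain $P_\lambda$, the mean of $e^{a(f(X_0)-f(X_T))}$ is $\langle H^T1,1\rangle\le e^{Ta^2/2}$.

The actual path law has relative entropy at most $Tk(p-q)\theta\le Tk\theta^2/2$ with respect to this stationary one. The variational formula for relative entropy gives
$$E[f(X_0)-f(X_T)]\le\frac{T(k\theta^2+a^2)}{2a}.$$
Taking $a=\sqrt k\,\theta$ proves (6).

For (7), fix $\mu$, and let $\epsilon=1/20$. Its binary entropy is less than $0.2$, so Fano's inequality gives $I(\lambda;X_0)\ge(1-\epsilon)\ln N-0.2$. We can couple $X_T$ to a variable $Y$ independent of $\lambda$ so that $\Pr(X_T\ne Y)\le\epsilon$. Conditioning on $Y$ and on whether $X_T=Y$ gives $I(\lambda;X_T)\le\epsilon\ln N+0.2$. Thus
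$$2k\theta_0vT\ge0.9\ln N-0.4\ge\tfrac27\ln N.\qquad■$$

*Remark 2:* Oommen's walk on $n$ points distinguishes $\lambda^*=1/4$ from $\lambda^*=3/4$ with error below $1/20$ already at $\theta_0=c/n$, for a large constant $c$. Apply (7) with $N=2$. Every reversible LM of fixed order with this ability needs $\Omega(n/\delta)$ steps to converge at every $p\ge p_0$. This is the order of the time that Oommen's walk takes to cross the line.

*Remark 3:* With limited memory, (6) also constrains the report alone. Suppose that the scheme is reversible and accurate at $p_0$, has at most $N^{2-c}$ states, and reports a uniform $\mu$ correctly at time $T$ with probability $1-o(1)$. Independence gives $I(\lambda;X_T)+I(\mu;X_T)\le(2-c)\ln N$. Fano's inequality and (6) then give $T\ge(c-o(1))\ln N/(2k\theta_0v)$.

## V. Solutions That Approach the Limits

### A. Structure of the Search Space

Fix an integer $\ell\ge1$. The states form a tree of height $\ell(D+\lceil\sqrt D\rceil)$, whose root carries the interval $[0,1)$. A state at one of the depths $\ell,2\ell,\dots,D\ell$ has two children, which carry the halves of its interval. Every other nonleaf state has one child, which carries the same interval. As in [5], each cell thus ends in a path. A state reports any cell in its interval.

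### B. From Responses to Transitions

Call a response *inward* if it is R at the left end of the current interval or L at the right end, and *outward* otherwise. To move *down* is to move to a uniformly random child, and to move *up* is to move to the parent. The LM stays in place when no move is prescribed or the move is impossible.

*Rule A (order $k$, parameter $\gamma>0$):* Sample the left end $k$ times at even depths, and the right end $k$ times at odd depths. If all responses are inward, move down with probability $e^{-\gamma}$. If all are outward, move up.

*Rule B (order 1):* According to the depth modulo 3, sample the left end, the right end, or the point $0$. In the last case, count L, which is always wrong, as inward. With probability $1/2$, replace the response by a fair coin. Then, with probability $1/2$, move down if it is inward and up if it is outward.

### C. Analysis of the Solutions

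The following lemma collects standard estimates for trees; compare [17], [18].

*Lemma 3:* Consider an irreducible chain on a tree of diameter $d$, with stationary law $\pi$ and a distinguished leaf $z$. For $s\ne z$, let $m(s)$ be the mean time to go from $s$ to its neighbor $s'$ toward $z$. Suppose that all $m(s)\le A$, and let $M$ be the largest sum of $m$ along a path to $z$.

1) The states at distance greater than $j$ from $z$ have mass at most $(1-1/A)^j$.

2) If all holding probabilities are at least $\eta$, and $0<\epsilon<1/2$, then from every start the chain is within $2\epsilon$ of $\pi$ in total variation at time
$$M+\sqrt{2A^3d/\epsilon}+O\big((A^2+1/\eta)\ln(A/\epsilon)\big).$$

*Proof:* Let $S_s$ be the set of states whose path to $z$ contains $s$, and put $Q_s=\pi(s)P(s,s')$. The passage from $s$ to $s'$ visits $u\in S_s$ on average $\pi(u)/Q_s$ times. Hence
$$\pi(S_s)=m(s)Q_s\le AQ_s\le A\pi(s).$$
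Summing over the states at each distance from $z$ proves 1).

The passage time $\tau$ from $s$ to $s'$ satisfies
$$E_s\tau^2\le2\sum_{u\in S_s}\frac{\pi(u)}{Q_s}E_u\tau\le\frac{2A}{Q_s}\sum_{w\in S_s}\pi(S_w)\le2A^3.$$
Successive passage times are independent. By Chebyshev's inequality, $z$ is reached by time $M+\sqrt{2A^3d/\epsilon}$ with probability at least $1-\epsilon$.

A set that avoids $z$ is covered by those $S_s$ for which $s$ is in the set and $s'$ is not. So the conductance is at least $1/A$, and Cheeger's inequality [17] gives a spectral gap of at least $1/(2A^2)$. All eigenvalues are at least $2\eta-1$. The first display, applied to the neighbor of $z$, gives $1-\pi(z)\le A\pi(z)$. The spectral bound for the chain started at $z$ now supplies the last term in 2). ■

*Theorem 4:* The following are attained by LMs whose state graphs are trees.

1) If $(p_0/q_0)^k>2$, there is a scheme of order $k$ with $d\le(2+o(1))\log_2N$ that is accurate and settles in time $O(\ln N)$ at each $p\ge p_0$.

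2) For small $\theta$, there is a scheme of order 1, tuned to $p$, that is accurate and settles at $p$ in a time $T$ with
$$\limsup_{N\to\infty}\frac{T}{\ln N}\le\frac{\kappa+O(\theta)}{\theta^2},\qquad\kappa=27+\frac{81}{4\ln2}<56.22.$$

3) If $1/N\le\delta_0\le1/4$, there is an LM of order 1 that, at every $p\ge p_0$, has $\mathrm{err}(p)=o(1)$ and $\mathrm{dist}(p,T)=o(1)$ with $T=O(\ln N/(\delta_0\delta))$. These estimates are uniform in $p_0$ and $p$ as $N\to\infty$.

*Proof:* Let $z$ be the leaf whose cell contains $\lambda^*$, and call the path from the root to $z$ the *spine*. Let $\alpha_i$ and $\omega_i$ be the probabilities that a given state at depth $i$ attempts to move down and up. Within a subtree hanging from the spine, they depend only on the depth, because $\lambda^*$ lies on the same side of all its intervals.

Write $m_i$ for the mean passage time at depth $i$ in such a subtree, and $n_i$ for that on the spine. Conditioning on the first step gives
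$$m_i=\frac{1+\alpha_im_{i+1}}{\omega_i},\qquad
n_i=\begin{cases}(1+\omega_in_{i-1})/\alpha_i&\text{with one child,}\\ 2(1+\omega_in_{i-1})/\alpha_i+m_{i+1}&\text{with two children.}\end{cases}\tag{8}$$
Terms beyond the root or the leaves are zero.

Suppose that all $\alpha_i,\omega_i\ge1/c$. Suppose also that the product of $\alpha_i/\omega_i$ over $j$ consecutive depths off the spine is at most $ce^{-\gamma j}$, and that of $\omega_i/\alpha_i$ on the spine is at most $ce^{-\beta j}$. Unrolling (8) gives
$$m_i\le\bar m:=\frac{c^2}{1-e^{-\gamma}},\qquad n_i\le c\sum_{j\ge0}e^{-\beta j}\,2^{\lceil j/\ell\rceil}\big(2c+\bar m\,\mathbf 1[\ell\text{ divides }i-j]\big).\tag{9}$$
These bounds are independent of $N$, and finite when $\beta\ell>\ln2$. In each case below we apply Lemma 3 with $\epsilon=1/D$. Accuracy follows from its first part, because $\ell\sqrt D/A\to\infty$.

a) *Part 1:* Use Rule A. On the spine, $\omega_i/\alpha_i=e^{\gamma-k\theta}$. Off the spine, $\alpha_i/\omega_i$ alternates between $e^{-\gamma+k\theta}$ and $e^{-\gamma-k\theta}$. So (9) holds with $\beta=k\theta-\gamma$. Choose $\ell=1$ and $0<\gamma<k\theta_0-\ln2$. Then $A=O(1)$ and $\eta\ge(1-e^{-\gamma})q^k$, and the claim follows.

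b) *Part 2:* Use Rule A with $k=1$, $\gamma=\theta/3$ and $\ell=\lceil3\ln2/\theta\rceil$. Then $\beta=2\theta/3$ and $e^{-\beta\ell}\le1/4$. Again $A$ and $\eta$ are independent of $N$, so the settling time is $M+o(D)$.

By (8), $m_i\le m:=e^\theta/(q(1-e^{-\gamma}))=(6+O(\theta))/\theta$. Between branchings, the spine recursion contracts by $e^{-\beta}$ toward its fixed point $n_*=(3+O(\theta))/\theta$. If $n_i-n_*\le x$ at one branching, with $x\ge0$, then the excess at the next is at most $x/2+n_*+m$. So the excess at a branching never exceeds $x=2(n_*+m)=(18+O(\theta))/\theta$.

Climbing $\ell$ depths off the spine and descending $\ell$ depths on it therefore contribute at most
$$\ell m+\ell n_*+x\,\frac{1-e^{-\beta\ell}}{1-e^{-\beta}}=\frac{27\ln2+81/4+O(\theta)}{\theta^2}$$
to $M$. There are $(1+o(1))\ln N/\ln2$ such contributions.

c) *Part 3:* Use Rule B. The modified responses are correct with probability $p'=1/4+p/2$, whose log-odds $\theta'$ is within constant factors of $\delta$. Over three consecutive depths, $\omega_i/\alpha_i$ has product $e^{-\theta'}$ on the spine, and $\alpha_i/\omega_i$ has product $e^{-\theta'}$ off it. So (9) holds with $\beta=\gamma=\theta'/3$ and an absolute constant $c$.

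Take $\ell=\lceil6\ln2/\theta_0'\rceil$, where $\theta_0'$ is the value of $\theta'$ at $p_0$. Then $e^{-\beta j}2^{\lceil j/\ell\rceil}\le2e^{-\beta j/2}$ and $e^{-\beta\ell/2}\le1/2$. Hence (9) gives $A=O(1/\delta)$. Moreover, $d=O(D/\delta_0)$ and $\eta\ge1/2$. Since $\delta\ge\delta_0\ge1/N$, all three terms in Lemma 3 are $O(D/(\delta_0\delta))$. ■

*Remark 4:* Accuracy is stronger than the convergence of the mean studied in [2], but the HSSL possesses it above its threshold. Its interior passage times obey $m_i=(1+2pq\,m_{i+1})/(p^2+q^2)$ and $n_i=(1+qn_{i-1}+pq\,m_{i+1})/p^2$, and they are bounded when $p^2>q$. By Lemma 3, the HSSL of depth $D+\lceil\sqrt D\rceil$ is then accurate. The thresholds $0.618$ and $0.5575$ thus refer to the same task, the same $k$ and asymptotically the same diameter.

## VI. Comparison With Irreversible Solutions

It remains to check that the penalties come from reversibility, and not from our notion of settling. This is a routine consequence of [8, Theorem 1.1], which implies the following. Let $0<\epsilon<1/4$ and $0<\zeta<1/2$. There is an algorithm that, whenever $p\ge1/2+\epsilon$, finds which of $n$ consecutive intervals contains $\lambda^*$ with probability at least $1-\zeta$. Its number of queries is at most
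$$\frac{\ln n+O\big(\ln^{2/3}n\,\ln^{1/3}(1/\zeta)+\ln(1/\zeta)\big)}{C(1/2+\epsilon)}.$$

*Proposition 1:* There is a single irreversible scheme of order 1 that, at every $p$, is accurate and settles in time $(1+o(1))\ln N/C(\min(p,3/4))$.

*Proof:* Let $D$ be large, and put $r=\lceil\sqrt D\rceil$ and $a=\lceil D^{1/4}\rceil$. Give each dyadic interval a rest state. The rest state of a cell is left with probability $D^{-1/2}$ per step, and the others are left at once. On leaving, the LM performs an *audit* by sampling each end of the interval $a$ times.

1) If either end lacks an inward majority, it jumps to the rest state of $[0,1)$.

2) Otherwise, if the interval is a cell, it returns to that cell's rest state.

3) Otherwise, it takes $\epsilon$ to be the inward fraction minus $(1/2+a^{-1/3})$, truncated to $[D^{-1/8},1/4-1/D]$. It runs the above algorithm, within its query budget and with $\zeta=1/D$, on the $2^r$ equal parts of the interval (or on its cells, if these are fewer). It then moves to the rest state of the chosen part.

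Transcripts are stored in the state, and only states reachable from the root are kept. This gives a finite irreducible LM.

Every run of the algorithm takes $O(D^{3/4})$ steps. By Hoeffding's inequality, with probability $1-o(1)$ all of the first $O(D)$ complete audits are correct, and those at correct intervals estimate $p$ to within $a^{-1/3}$. So from any start, with probability $1-o(1)$, the LM reaches the rest state of a correct interval in $o(D)$ steps. It then makes at most $D/r+1$ runs, all correct with probability $1-o(1)$, and reaches the correct cell within the stated time.

At any later time $T=O(D)$, it is in that cell's rest state unless an audit has failed or one began in the last $2a$ steps. Both events have probability $o(1)$. Thus $P_\lambda^T(s,\cdot)$ concentrates on that state uniformly in $s$ and $\lambda$, and hence so does $\pi_\lambda$. ■

## VII. Conclusion

For finite-state LMs of fixed order, with convergence measured on the whole state, we have established three costs of time reversibility.

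1) Logarithmic settling time forces a noise threshold. For the HSSL's diameter, the optimal threshold is $(p/q)^k=2$.

2) As $N\to\infty$ and then $p\to1/2$, reversibility multiplies the optimal number of queries by a factor between $4$ and $7.03$.

3) For large $N$ and $1/N\le\delta_0\le1/4$, accuracy at $1/2+\delta_0$ makes the best reversible convergence time at $1/2+\delta$, for $\delta\ge\delta_0$, of order $\ln N/(\delta_0\delta)$.

We have not determined the exact factor in 2). Apart from Remark 3, we also leave open what happens when only the reported cell, and not the whole state, is required to recover.
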